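# How Large a Lie Can Pass? Sharp Limits on Validating Elicited Beliefs from Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Yamin et al. (2026a) validate the probabilities reported by a language model by asking whether some near-rational agent holding them would make the model's decisions. We ask how large a misreport can survive this test on $n$ random cases, and give a sharp answer for every fixed collection of two-action tasks. Affine changes of belief are invisible when utilities are unknown, so we measure misreports up to an affine map. If the tasks fail a simple spanning condition, a lie of constant size passes. Otherwise, the largest passing lie has size
$$n^{-1}\exp\Big((1+o(1))\sqrt{2\log\rho\,\log n}\Big),$$
where $\rho>1$ is a nonlinear eigenvalue determined by the tasks. For $S\ge3$ diagnoses and one yes/no decision about each, $\rho=S-1$. The guarantee holds case by case, away from the boundary of the belief simplex, even against an agent that knows the evaluation set.

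## 1 Introduction

A language model that advises on a diagnosis can be asked both for probabilities and for decisions. Yamin et al. (2026a) show that the two can be checked against each other without knowing the model's utility function. They also caution that a sophisticated agent might misreport its beliefs and still pass. How far could it go? If an agent passes on $n$ patients, can its report about one of them be badly wrong?

There are reasons to expect only weak guarantees. The test fits a new utility function and a new model of choice noise to every task. With $S$ states, $n$ cases leave holes of radius at least of order $n^{-1/(S-1)}$ in the belief simplex. An agent that knows the evaluation set can also adjust its other reports to conceal the one it cares about.

We show that the guarantee is nevertheless strong, and we determine its rate. Each two-action task is sensitive to one direction in belief space. If these directions still span the space after any one is removed, every passing report is within $n^{-1+o(1)}$ of the truth after a single affine correction. The exponent does not depend on $S$. If the condition fails, no number of cases suffices.

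The exact rate exceeds $1/n$ by more than every power of $\log n$. One misreport forces smaller misreports on the cases ranked near it, and these force still smaller ones on their neighbors in other tasks. The lie can be concealed as long as this cascade involves only a small part of the sample. Analyzing the cascade gives upper and lower bounds with the same leading constant in the exponent.

## 2 Related Work

**Belief elicitation from LLMs:** The agent model and the notion of passing come from Yamin et al. (2026a), who study which data can be rationalized. Later work infers utilities from elicited beliefs (Yamin et al., 2026b) and fits a latent belief about a binary state to many prompts (Smolin and Wilder, 2026). Our question concerns the size of the set of reports that rationalize the same decisions.

**Measurement from rankings:** The closest predecessor is the nonmetric factor analysis of Kruskal and Shepard (1974). They observed that, apart from degenerate cases, rankings along several linear directions essentially determine a point configuration up to an affine map. Uniqueness of this kind is classical in additive utility theory (Debreu, 1960), and we do not claim it as new. Our contribution is the finite-sample law, for which we know of no earlier version.

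**Rates of recovery:** Chambers, Echenique and Lambert (2021) study the recovery of preferences from finitely many choices. Arias-Castro (2017) bounds the error of ordinal embedding by a power of the sample's covering radius, and Ellenberg and Jain (2019) find the optimal power on the line. These embedding results use comparisons of distances. Our data are a fixed number of rankings, and the error is far below the covering radius.

**Techniques:** Lemma 3 adapts the stability argument of Hyers (1941) and the self-correction method of linearity testing (Blum, Luby and Rubinfeld, 1993; Ergün, Kumar and Rubinfeld, 2001). Proposition 3 is a standard argument of nonlinear Perron–Frobenius theory (Lemmens and Nussbaum, 2012). Counting walks after excluding "tangles" follows Friedman (2008).

## 3 Methodology

### 3.1 Decision-Theoretic Framework

There are $S$ states. Put $m=S-1$ and identify the beliefs with a full-dimensional simplex $\Delta\subset\mathbb R^m$. In a two-action task, a *perturbed utility maximizer* with belief $b$ takes action 1 with the probability $\lambda$ that maximizes
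$$\lambda\,\mathbb E_{\theta\sim b}[u(1,\theta)-u(0,\theta)]-C(\lambda),$$
where $C$ is strictly convex. In task $t$ this probability has the form $F_t(\ell_t(b))$, where $\ell_t$ is the linear part of the expected utility difference. We make two assumptions.

1. Each $\ell_t$ is nonzero and each $F_t$ is strictly increasing, as for logit or KL-regularized choice.
2. The agent's true beliefs $b_1,\dots,b_n$ on the evaluation cases are independent with law $\mu$. The density of $\mu$ is bounded above, and is bounded away from zero on each compact subset of the interior of $\Delta$.

The evaluator knows none of $\mu$, $\ell_t$ or $F_t$. It sees reports $r_1,\dots,r_n\in\Delta$ and the choice probabilities $q_{it}=F_t(z_{it})$, where $z_{it}=\ell_t(b_i)$. The reports may depend on the whole sample. Proposition 7 treats estimated choice probabilities.

**Definition 1.** The reports *pass* if, for each task $t$, some perturbed utility maximizer with beliefs $r_i$ has choice probabilities $q_{it}$.

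**Proposition 1 (Passing is an ordinal condition).** Almost surely, for $n\ge2$, the reports pass if and only if there are linear forms $y_t$ such that
$$z_{jt}>z_{it}\ \Longrightarrow\ y_t(r_j)>y_t(r_i)\qquad\text{for all }i,j,t.$$

Tasks with proportional forms therefore impose the same condition. We keep one from each such group and call the resulting list $\ell_1,\dots,\ell_T$ the *battery*. Passing is also invariant under invertible affine maps, which dictates how a misreport should be measured. Fix a convex body $K$ in the interior of $\Delta$.

**Definition 2.** The *distortion* of the reports and the *largest passing lie* are
$$\operatorname{dist}(r)=\inf_{D\text{ affine}}\ \max_{i:\,b_i\in K}\|Dr_i-b_i\|,\qquad \Lambda_n=\sup\{\operatorname{dist}(r): r\text{ passes}\}.$$

*Remark 1.* The conditional independence requirement of Yamin et al. (2026a) adds no constraint on a fixed evaluation set. Passing reports are distinct, so the report identifies the case, and given the case the action is independent of the state.

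Throughout, "with high probability" means with probability tending to one as $n\to\infty$, with $\mu$, $K$ and the battery fixed.

### 3.2 Redundancy and Leverage

Call the battery *redundant* if every $T-1$ of its forms span the dual of $\mathbb R^m$. This requires $S\ge3$ and $T\ge S$.

**Proposition 2 (Redundancy is necessary).** If the battery is not redundant, there is $c>0$ such that $\Lambda_n\ge c$ with high probability.

In a redundant battery, an error visible to one task is visible to another. We need to know how much smaller it can appear there.

**Definition 3.** For $\alpha\in[0,\infty)^T$, let
$$\Phi_t(\alpha)=\max\{\ell_t(v):\ |\ell_s(v)|\le\alpha_s\text{ for all }s\ne t\}.$$
The *leverage* of a redundant battery is
$$\rho=\inf\{\kappa:\ \Phi(\alpha)\le\kappa\alpha\text{ for some }\alpha\in(0,\infty)^T\}.$$

Rescaling the forms does not change $\rho$.

**Proposition 3 (Leverage is an eigenvalue).** For a redundant battery, $1<\rho<\infty$, and $\Phi(\alpha)=\rho\alpha$ for some nonzero $\alpha\ge0$. Every strictly positive eigenvector of $\Phi$ has eigenvalue $\rho$.

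In each of the following examples, the all-ones vector is an eigenvector.

**Example 1.** Give each of $S\ge3$ diagnoses a task whose payoff depends only on whether that diagnosis is correct. After rescaling, the only relation among the forms is $\sum_t\ell_t=0$, so $\rho=S-1$. The same holds for every redundant battery of exactly $S$ tasks.

**Example 2.** Use one task for each pair of diagnoses, sensitive to the difference of their probabilities. Then $\rho=2$ for every $S\ge3$.

**Example 3.** For three states and $T\ge3$ equally spaced directions in the plane, $\rho=1/\cos(\pi/T)$.

## 4 Results

From now on the battery is redundant. For $\kappa>1$, write
$$\varepsilon_n(\kappa)=n^{-1}\exp\sqrt{2\log\kappa\,\log n}.$$

**What passing certifies.** The upper bound needs the rankings only to resolution of order $1/n$.

**Proposition 4 (Every passing report is accurate).** Fix $\bar\kappa>\rho$ and $\sigma>0$. With high probability, the following holds simultaneously for all reports admitting linear forms $y_t$ with
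$$z_{jt}>z_{it}+\sigma/n\ \Longrightarrow\ y_t(r_j)>y_t(r_i).\tag{1}$$
There is an invertible affine map $D$ such that $\|Dr_i-b_i\|\le\varepsilon_n(\bar\kappa)$ for every $b_i\in K$. For all but $o(n)$ of these cases, the error is at most $(\log n)^2/n$.

**What can be concealed.** An agent that knows the evaluation set can attain this bound.

**Proposition 5 (A matching lie).** Fix $1<\kappa<\rho$. With high probability, there are passing reports with distortion at least $\varepsilon_n(\kappa)$. Up to one affine map, they are truthful on all but $o(n)$ cases.

Together, these statements give the main result.

**Proposition 6 (The largest passing lie).** For every redundant battery,
$$\frac{\log(n\Lambda_n)}{\sqrt{\log n}}\ \longrightarrow\ \sqrt{2\log\rho}\qquad\text{in probability.}$$

For intuition, suppose one report is moved by $\tau=\rho^k/n$. Preserving a ranking requires moving about $n\tau=\rho^k$ neighbors with it. Each can be moved so that the other tasks see a displacement of only $\tau/\rho$, and so each disturbs about $\rho^{k-1}$ further cases. The cascade involves about
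$$\rho^k\rho^{k-1}\cdots\rho\approx\rho^{k^2/2}$$
cases. Setting this equal to $n$ gives $\tau=\varepsilon_n(\rho)$. The proofs show that no more economical concealment exists, and that collisions within the cascade do not obstruct it.

**Finitely many repetitions.** Repeated queries in fresh contexts turn the guarantee into an implementable test.

**Proposition 7 (Estimated choice probabilities).** Suppose each $F_t$ has slope bounded away from zero on $\ell_t(\Delta)$. Estimate each $q_{it}$ by the mean $\hat q_{it}$ of $\lceil n^2\log n\rceil$ independent decisions. Accept if, for each $t$, the linear system in $y_t$
$$y_t(r_j)-y_t(r_i)\ge1\quad\text{whenever }\hat q_{jt}>\hat q_{it}+2/n$$
is feasible. With high probability, truthful reports are accepted and all accepted reports satisfy the conclusion of Proposition 4.

## 5 Discussion and Conclusions

With a redundant battery, consistency between reports and decisions certifies individual reports to accuracy $n^{-1+o(1)}$, up to an affine map. Adding tasks can lower the leverage, but no fixed battery achieves a rate of $(\log n)^{O(1)}/n$.

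With a binary state, no battery is redundant, and every strictly increasing distortion passes. An evaluator interested in one binary outcome therefore has a reason to elicit beliefs over a finer state space.

Our results concern two-action tasks, unbinned reports and beliefs away from the boundary of the simplex. They assume that one belief drives all the tasks. The lower bound uses knowledge of the evaluation set, and removing the affine ambiguity requires outside information. The results are asymptotic, and we report no experiments.

# Appendix

## A Proofs

Constants may depend on all fixed data, but not on $n$ or the reports. "Nearly all" means all but $o(n)$. The density is bounded and the forms are pairwise non-proportional, so for Borel sets $I,I'\subset\mathbb R$ and $s\ne t$,
$$\mu(\ell_t\in I)=O(|I|),\qquad \mu(\ell_t\in I,\ \ell_s\in I')=O(|I||I'|).\tag{2}$$

### A.1 Proof of Proposition 1

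Under strict convexity, the maximizer of $\lambda z-C(\lambda)$ is unique and nondecreasing in $z$. A larger choice probability therefore requires a larger utility difference. This proves necessity.

Conversely, the $q_{it}$ are almost surely distinct for each $t$. Choose $C$ with a continuous, strictly increasing derivative satisfying $C'(q_{it})=y_t(r_i)$. Let $u(0,\theta)=0$, and let $u(1,\theta)$ be the value of $y_t$ at vertex $\theta$ of $\Delta$. The first-order condition shows that this agent chooses $q_{it}$ at belief $r_i$. ∎

### A.2 Proof of Proposition 2

There are $t$ and $v\ne0$ with $\ell_s(v)=0$ for all $s\ne t$. If $\ell_t(v)\neq0$, normalize it to 1 and put $\ell=\ell_t$. Otherwise take any linear form $\ell$ with $\ell(v)=1$. The homeomorphism $\Psi(b)=b+e^{\ell(b)}v$ preserves every ranking. After an affine rescaling into $\Delta$, the reports $\Psi(b_i)$ pass.

We claim that for some $c>0$, their distortion is at least $c$ whenever the sample points in $K$ are $c$-dense in $K$. This event has high probability. If the claim failed, there would be affine maps $D_j$ with $D_j\Psi-\mathrm{id}\to0$ uniformly on increasingly dense subsets of $K$. Since $\Psi(K)$ has interior, the $D_j$ are bounded. A subsequential limit satisfies $D\Psi=\mathrm{id}$ on $K$. Then $D$ is invertible and $\Psi$ is affine on $K$, a contradiction. ∎

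### A.3 Proof of Proposition 3

By linear programming duality, $\Phi_t(\alpha)$ is the minimum of $\sum_{s\ne t}|c_s|\alpha_s$ over representations $\ell_t=\sum_{s\ne t}c_s\ell_s$. The finitely many representations with linearly independent support suffice. Thus $\Phi$ is finite, continuous, monotone and positively homogeneous, and $\rho<\infty$.

Suppose $\Phi(\beta)\ge\kappa\beta$ with $0\ne\beta\ge0$, and $\Phi(\alpha)\le\kappa'\alpha$ with $\alpha>0$. Scale $\beta$ so that $\beta\le\alpha$ with equality in some coordinate. Monotonicity in that coordinate gives $\kappa\le\kappa'$. Hence
$$\Phi(\beta)\ge\kappa\beta,\quad 0\ne\beta\ge0\quad\Longrightarrow\quad\kappa\le\rho.\tag{3}$$
This proves the statement about positive eigenvectors.

Normalize the forms to unit length, and let $\omega\in(0,1)$ be the largest absolute inner product of two distinct ones. Taking $v$ to be the vector representing $\ell_t$, divided by $\omega$, gives $\Phi(\mathbf 1)\ge\mathbf 1/\omega$. So $\rho>1$.

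Finally, for $\eta>0$, Brouwer's theorem gives a fixed point of $\alpha\mapsto(\Phi(\alpha)+\eta\mathbf 1)/\|\Phi(\alpha)+\eta\mathbf 1\|_1$ on the standard simplex. It is positive, so its normalizing factor is at least $\rho$. Letting $\eta\to0$ along a subsequence gives an eigenvector with eigenvalue at least $\rho$. Equality follows from (3). ∎

### A.4 Proof of Proposition 4

We first show that typical errors are small, and then that one large error would force many others. We work locally, in a *window*
$$Q=\{b:\ |\ell_t(b-b^\circ)|\le a\|\ell_t\|\text{ for all }t\}\subset\operatorname{int}\Delta,$$
where $a>0$. Put $J_t=\ell_t(Q)$ and $V=\{i:b_i\in Q\}$.

Each bounding hyperplane touches the inscribed ball at a point where all other constraints are strict, so it carries a facet. Every section of $Q$ on which $\ell_t$ is constant contains a copy of the nearer parallel facet scaled by $1/2$. Hence, for some $c>0$,
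$$\mu(b\in Q,\ \ell_t(b)\in I)\ge c|I|\quad\text{for all intervals }I\subset J_t.\tag{4}$$

#### A.4.1 Large errors spread

**Lemma 1.** Fix a window, a set $\mathcal T$ of at least two tasks, and constants $L,\sigma>0$ and $\bar\kappa>\kappa\ge1$. Let $\delta_*=(\log n)^2/n$. There is $c_0>0$ such that, with high probability, every array $(E_{it})_{i\in V,t\in\mathcal T}$ with the following properties satisfies $\max|E_{it}|\le\varepsilon_n(\bar\kappa)$.

1. For each $t$, after possibly negating column $t$, we have $E_{jt}-E_{it}\ge-L(z_{jt}-z_{it})$ whenever $z_{jt}-z_{it}>\sigma/n$.
2. For all $i,t$, we have $|E_{it}|\le\kappa\max_{s\ne t}|E_{is}|+\delta_*$.
3. At most $c_0n$ indices have $\max_t|E_{it}|>\delta_*$.

*Proof.* Choose $\kappa'\in(\kappa,\bar\kappa)$ and $\eta>0$ with $\kappa(1+4L\eta)<\kappa'$. Set $\tau_h=\varepsilon_n(\bar\kappa)(\kappa')^{-h-1}$ for $h\ge-1$. Let $H$ be the largest $h$ with $n\tau_h\ge(\log n)^3$.

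For $0\le h\le H$, divide each $J_t$ into equal *cells* of level $h$, with length between $\eta\tau_h/2$ and $\eta\tau_h$. The members of a cell of task $t$ are the $i\in V$ whose $z_{it}$ lies in it. The first two and last two cells of each task are *outer*. With high probability:

- (a) Every level-$h$ cell has at least $c_1n\tau_h$ members.
- (b) No index belongs to outer level-0 cells of two different tasks.
- (c) For all nonempty families $\mathcal F,\mathcal F'$ of cells of levels $h$ and $h+1$, the number of indices belonging to a cell of $\mathcal F$ and to a cell of $\mathcal F'$ of a different task is at most
$$c_2n\tau_h\tau_{h+1}|\mathcal F||\mathcal F'|+2(|\mathcal F|+|\mathcal F'|)\log n.$$

Here (a) follows from (4) and Chernoff's bound. For (b), the expected number of such indices is $O(n\tau_0^2)=o(1)$ by (2). For (c), use (2) and the binomial bound $\Pr(X\ge2\mathbb EX+x)\le e^{-x}$. Each level has at most $n$ cells, so the total failure probability is at most $H\sum_{p,p'\ge1}n^{-(p+p')}=o(1)$.

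Call a level-$h$ cell of task $t$ *bad* if all its members have $|E_{it}|\ge\tau_h$, and let $\nu_h$ count the bad cells. Call a cell *marked* if it is outer or exactly two cells away from a bad one. There are at most $2\nu_h+4T$ marked cells of level $h$. We use two observations.

First, if $|E_{it}|\ge(1+3L\eta)\tau_h$, the level-$h$ cell containing $z_{it}$ is marked. Indeed, suppose it is not outer, and orient the column as in property 1. Move two cells right if $E_{it}>0$, and two cells left otherwise. Each member of that cell is at distance between $\eta\tau_h/2>\sigma/n$ and $3\eta\tau_h$, so property 1 makes the cell bad.

Second, if $|E_{it}|\ge\tau_{h-1}$, property 2 gives $s\ne t$ with $|E_{is}|\ge(1+3L\eta)\tau_h$, because $\delta_*=o(\tau_h)$.

Now suppose some $|E_{it}|$ exceeds $\tau_{-1}=\varepsilon_n(\bar\kappa)$. Then $i$ belongs to marked level-0 cells of two tasks, and (b) gives $\nu_0\ge1$.

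If $h<H$ and $\nu_h\ge1$, the bad level-$h$ cells have at least $c_1n\tau_h\nu_h/T$ distinct members. Each belongs to a marked level-$(h+1)$ cell of another task. Apply (c) to these two families. Property 3 and (a) give $\tau_{h+1}\nu_{h+1}\le Tc_0/c_1$. For small $c_0$, the first term in (c) is therefore at most $c_1n\tau_h\nu_h/(2T)$. It follows that
$$\frac{c_1n\tau_h\nu_h}{2T}\le2(\nu_h+2\nu_{h+1}+4T)\log n.$$
Since $n\tau_h\ge(\log n)^3$, this gives $\nu_{h+1}\ge\nu_h\,n\tau_h/(\log n)^2$ for large $n$. Multiplying over levels,
$$\log n\ge\log\nu_H\ge\sum_{h<H}\big(\log(n\tau_h)-2\log\log n\big)=(1+o(1))\frac{\log\bar\kappa}{\log\kappa'}\log n.$$
This contradicts $\kappa'<\bar\kappa$. ∎

#### A.4.2 Typical errors are small

Let $N=\lfloor n/\sqrt{\log n}\rfloor$. A *staircase* is a nondecreasing function $\mathbb R\to\{0,1/N,\dots,1\}$.

**Lemma 2.** Fix a convex body $U\subset\operatorname{int}\Delta$. With high probability, the empirical measure and $\mu$ differ by $o(1)$ uniformly over the sets
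$$\Big\{b\in U:\ \Big|A(b)+\sum_t\big(c_tG_t(\ell_t(b))+c_t'G_t'(\ell_t(b))\big)\Big|\le\zeta\Big\},$$
where $A$ is affine, $G_t,G_t'$ are staircases, $c_t,c_t'\in\mathbb R$ and $\zeta\ge0$.

*Proof.* On $2n$ points, a staircase has at most $\binom{2n+N}{N}=e^{o(n)}$ possible lists of values. Given these lists, the sets are slabs in dimension $m+2T$, which select polynomially many subsets. The growth function $\Pi(2n)$ of the class is thus $e^{o(n)}$. The inequality of Vapnik and Chervonenkis (1971) bounds the probability of a uniform deviation above $\eta$ by $4\Pi(2n)e^{-n\eta^2/8}$, for $n\eta^2\ge2$. Let $\eta\to0$ slowly. ∎

On this event we have the following fact.

> **(★)** An affine function bounded in absolute value by $\zeta$ at nearly all sample points of $U$ is $O(\zeta)$ on every fixed bounded set.

Indeed, the slab on which the bound holds covers all but $o(1)$ of the volume of $U$, so its width is bounded below.

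**Lemma 3.** Let $\ell_0,\dots,\ell_m$ be spanning, nonzero, pairwise non-proportional forms, and let $Q$ be a convex body. Let $G_0,\dots,G_m$ be bounded Borel functions, depending on $n$. Suppose $\sum_sG_s(\ell_s(b))$ is within $\zeta_n$ of a constant outside a subset of $Q$ of volume $o(1)$. If $\zeta_n=o(\delta_n)$, each $G_s$ is within $\delta_n$ of an affine function outside a subset of $\ell_s(Q)$ of length $o(1)$.

*Proof.* We treat $G=G_0$ and write $\zeta=\zeta_n$. The map $b\mapsto(\ell_s(b))_s$ has as its image a hyperplane $\sum_sa_sz_s=0$. If $a_0=0$, we can change $\ell_0$ alone. Otherwise at least two other coefficients are nonzero, and either coordinate can compensate for a change in $\ell_0$. In both cases there are $v,v'$ with
$$\ell_0(v)=\ell_0(v')=1,\qquad \ell_s(v)\ell_s(v')=0\quad(s\ne0).$$

Take an interior point of $\ell_0(Q)$, translated to 0, and a small box in the interior of $Q$ above it. Taking differences of the sum along $pv$ and $p'v'$ eliminates every term except $G$. By Fubini's theorem, for a small fixed $a>0$,
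$$G(z+p+p')-G(z+p)-G(z+p')+G(z)=O(\zeta)$$
for all $z\in[-2a,2a]$ outside a set of length $o(1)$, uniformly in $|p|,|p'|\le4a$.

Fix $p\in[0,a]$. The increments $G(z+p)-G(z)$ at two points of $[-2a,2a]$ thus agree to $O(\zeta)$ outside a set of pairs of area $o(1)$. So one of these increments, say $\varphi(p)$, satisfies
$$G(z+p)-G(z)=\varphi(p)+O(\zeta)\tag{5}$$
outside a set of $z$ of length $o(1)$, uniformly in $p$. Choosing $z$ outside three exceptional sets gives $\varphi(p+p')=\varphi(p)+\varphi(p')+O(\zeta)$ for all $p,p'\ge0$ with $p+p'\le a$.

The bounded function $\chi(p)=\varphi(p)-p\varphi(a)/a$ therefore satisfies
$$2\chi(p)=\chi(2p)+O(\zeta)\quad(p\le a/2),\qquad \chi(p)=-\chi(a-p)+O(\zeta).$$
Hence $\sup|\chi|\le\frac12\sup|\chi|+O(\zeta)$, so $\chi=O(\zeta)$. We may thus replace $\varphi(p)$ by $p\varphi(a)/a$ in (5). Choose $z\in[-2a/3,-a/3]$ for which the result holds outside a set of $p$ of length $o(1)$. Then $G$ is within $O(\zeta)$ of an affine function on all but $o(1)$ of $[-a/3,a/3]$.

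Affine approximations on overlapping open intervals differ by $O(\zeta)$. Finitely many intervals cover any compact subinterval of the interior of $\ell_0(Q)$. On each such subinterval, the approximation from one fixed base interval therefore has error $O(\zeta)\le\delta_n$ outside length $o(1)$. The subinterval is arbitrary, which proves the lemma. ∎

#### A.4.3 Completing the proof

Choose $\rho<\kappa<\kappa''<\bar\kappa$. By Definition 3 we may rescale the forms, and adjust $\sigma$, so that
$$|\ell_t(v)|\le\kappa\max_{s\ne t}|\ell_s(v)|\quad\text{for all }v,t.\tag{6}$$
Cover $K$ by the interiors of finitely many windows, each meeting $K$. We use Lemma 2 for the windows and their overlaps, and Lemma 1 with finitely many fixed parameter choices. It suffices to prove the conclusion for large $n$ along every sequence of samples in these events and of reports satisfying (1). Put $\delta=(\log n)/n$, so that $1/N=o(\delta)$ and $\delta=o(\delta_*)$.

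*Step 1: staircases.* Fix a window. Let $f_{it}$ be $y_t(r_i)$, shifted and positively rescaled to have minimum 0 and maximum 1 on $V$. Let $G_t(z)$ be $\max\{f_{it}:i\in V,\ z_{it}\le z\}$ rounded down to a multiple of $1/N$, with value 0 if the set is empty. By (1),
$$G_t(z_{it}-2\sigma/n)\le f_{it}\le G_t(z_{it})+1/N.$$
The functions $G_t(z)$ and $G_t(z-2\sigma/n)$ differ on a set of length $O(N/n)=o(1)$. By Lemma 2, $|f_{it}-G_t(z_{it})|\le1/N$ for nearly all $i\in V$.

*Step 2: each fitted index is nearly linear.* Fix $t$. By redundancy, we can choose a basis $\mathcal B$ among the other forms. Put $\mathcal T=\mathcal B\cup\{t\}$. The $m+1$ columns indexed by $\mathcal T$ are affine functions of $r_i\in\mathbb R^m$. Hence $\sum_{s\in\mathcal T}c_sf_{is}$ is constant in $i$ for some coefficients with $\max|c_s|=1$.

Apply Lemma 2 to pass from the sample to volume, Lemma 3 to the functions $c_sG_s$, and Lemma 2 again to return to the sample. We obtain affine functions $A_s$, with slopes $\lambda_s$, such that
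$$E_{is}:=c_sf_{is}-A_s(z_{is})=O(\delta)\quad\text{for nearly all }i\in V.$$
Since $|c_sG_s|\le1$, we have $|\lambda_s|\le3/|J_s|$ for large $n$. The sum $\sum_sE_{is}$ is an affine function of $b_i$. By (★), it is $O(\delta)$ for every $i\in V$, and $\|\sum_s\lambda_s\ell_s\|=O(\delta)$. Lemma 1 now applies with $m$ in place of $\kappa$, its first property following from (1). It gives $\max|E_{is}|=o(1)$.

Some column $c_sf_{is}$ has range 1, so $\max_s|\lambda_s|$ is bounded away from zero. Because $\mathcal B$ is a basis, $|\lambda_s|=O(|\lambda_t|+\delta)$ for every $s$. Thus $|\lambda_t|$ is bounded away from zero. Define $g_{it}=A_t^{-1}(c_tf_{it})$. Then
$$g_{it}-z_{it}=o(1)\text{ uniformly on }V,\qquad g_{it}-z_{it}=O(\delta)\text{ for nearly all }i\in V.\tag{7}$$
Moreover, $g_{it}$ is an affine function of $y_t(r_i)$, which is increasing by (1) and (7). Carry out this step for every $t$.

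*Step 3: the sharp bound in a window.* Fix one basis $\mathcal B$. Define the affine map $D$ by $\ell_s(Dr_i)=g_{is}$ for $s\in\mathcal B$, and put $e_i=Dr_i-b_i$. By (7), $e_i=o(1)$ uniformly on $V$, and $e_i=O(\delta)$ for nearly all $i\in V$. The map $D$ is invertible, since otherwise the sample in $Q$ would lie within $o(1)$ of a hyperplane, contrary to (★).

For every $t$, we can therefore write $g_{it}=L_t(b_i+e_i)$ with $L_t$ affine. Let $d_t$ be the supremum of $|L_t-\ell_t|$ on $\Delta$. By (7), $(L_t-\ell_t)(b_i)=O(\delta(1+d_t))$ for nearly all $i\in V$. Then (★) gives $d_t=O(\delta(1+d_t))$, so $d_t=O(\delta)$. Consequently
$$g_{it}-z_{it}=\ell_t(e_i)+O(\delta)\quad\text{for every }i\in V\text{ and every }t.$$
By (1), (6) and (7), the array $g_{it}-z_{it}$ satisfies Lemma 1 with $L=1$ and constant $\kappa$. Hence $\max_{i\in V}\|e_i\|=O(\varepsilon_n(\kappa''))$.

*Step 4: one map for all windows.* Let $D,D'$ belong to windows with overlapping interiors. For nearly all sample points in the overlap, $D'D^{-1}$ sends $b_i+O(\delta)$ to $b_i+O(\delta)$. The argument used for $L_t$ shows that $D'D^{-1}-\mathrm{id}=O(\delta)$ on bounded sets. The windows form a finite connected cover, so one map serves them all with additional error $O(\delta)$. Since $\varepsilon_n(\kappa'')=o(\varepsilon_n(\bar\kappa))$, both assertions follow. ∎

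### A.5 Proof of Proposition 5

Rescale the forms so that the eigenvector in Proposition 3 has $\alpha_t\in\{0,1\}$. If $\alpha_t=1$, there is a vector $v_t$ with
$$\ell_t(v_t)=1,\qquad|\ell_s(v_t)|\le\alpha_s/\rho\quad(s\ne t).\tag{8}$$
If $\alpha_t=0$, put $v_t=0$. Choose $\eta\in(0,1)$ with $\rho^{1-\eta}>\kappa$, and set
$$k=\Big\lfloor\sqrt{2(1-\eta)\log n/\log\rho}\Big\rfloor,\qquad H=3k,\qquad w_h=\rho^{k-h}/n.$$
For every constant $c\ge1$,
$$\prod_{h=0}^{H}c\,(nw_h+\log n)=\rho^{k^2/2}e^{O(k\log\log n)}=n^{1-\eta+o(1)}.\tag{9}$$

Say that $i,j$ are *$w$-close in task $t$* if $|z_{it}-z_{jt}|\le w$. A *walk* of length $h$ from $i_0$ is a sequence $(i_0,t_0,\dots,i_h,t_h)$ such that consecutive indices differ, consecutive tasks differ, and $i_l,i_{l+1}$ are $w_l$-close in task $t_l$. We will attach one small correction to each walk, so we must bound how many corrections overlap.

#### A.5.1 Counting walks

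**Lemma 4.** There is a deterministic $M=e^{o(k)}$ such that, with high probability, nearly all indices $i_0$ have the following properties.

1. No walk from $i_0$ repeats an index or has length $H$.
2. The walks from $i_0$ visit $o(n)$ indices in total.
3. For every $t$ and $z\in\mathbb R$, at most $M$ walks from $i_0$ end in a pair $(i,t)$ with $|z_{it}-z|\le w_0$.

*Proof.* By (2) and Chernoff's bound, with high probability each index has $O(nw_h+\log n)$ indices $w_h$-close to it, for all tasks and all $h\le H$. By (9), each index then starts at most $n^{1-\eta+o(1)}$ walks of length at most $H$, and ends at most that many. In particular, property 1 implies property 2.

*Ears.* Fix a number $z$ and a set $W$ of $O(k)$ indices. An *ear* on $W$ is a nonempty sequence of distinct indices $j_1,\dots,j_a\notin W$ such that:

- For some $j_0\in W$ and $0\le l\le H-a$, each $j_p$ is $w_{l+p-1}$-close to $j_{p-1}$ in some task.
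- In a task different from that of the last step, the coordinate of $j_a$ is within $2w_0$ of $z$, of the coordinate of a member of $W$, or of that of an earlier $j_p$.

Condition on the beliefs in $W$. There are $k^{O(1)}$ choices of $a$, $l$ and the two attachments, at most $T^{a+1}$ choices of tasks, and at most $n^a$ choices of indices. Integrate the new beliefs one at a time, using the second bound of (2) for the last. By (9), the expected number of ears is at most
$$k^{O(1)}n^{1-\eta+o(1)}w_0=n^{-\eta+o(1)}.\tag{10}$$

*Property 1.* Fix $i_0$. The first repetition in a walk of length at most $H$ gives an ear on $\{i_0\}$, which has probability $o(1)$. The expected number of walks of length $H$ without repetition is at most
$$e^{O(k)}\prod_{h<H}nw_h=\rho^{-3k^2/2+O(k)}=o(1).$$
By Markov's inequality, with high probability nearly all $i_0$ have property 1.

*Walks ending near one location use few indices.* Put $X=\lceil2/\eta\rceil$. Start from $W=\{i_0\}$ and add ears successively, enlarging $W$ each time. Iterating (10), the expected number of ways to add $X$ ears for a fixed $z$ is at most $n^{-2+o(1)}$. Take a union bound over the $O(n)$ points $z\in n^{-1}\mathbb Z$ within distance 1 of some $\ell_t(\Delta)$. With high probability, nearly all $i_0$ admit no such sequence for any of these points.

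Take such an $i_0$ with property 1. Let $\mathcal W$ be one of the families of walks in property 3, and suppose it is nonempty. Its final coordinates lie within $2w_0$ of one grid point. If a walk in $\mathcal W$ has an index outside $W$, a maximal run of such indices is an ear. Its last index is entered in one task and, in another task, either leads back to $W$ or lies near the grid point. Fewer than $X$ ears can be added, so the walks in $\mathcal W$ use at most $1+XH$ indices altogether.

*Tangles.* Let $R=\lceil\sqrt k\rceil$. Call $i$ *tangled* if there are distinct indices $i=j_0,\dots,j_a$, with $1\le a\le2R$, such that each after the first is $2w_0$-close to an earlier one, and the last is $2w_0$-close to earlier ones in two different tasks. By (2), the expected number of tangled indices is at most
$$\sum_{a\le2R}\big(O(Rnw_0)\big)^{a+1}=e^{O(k^{3/2})}=n^{o(1)}.$$
With high probability, therefore, only $n^{1-\eta+o(1)}$ indices start a walk of length at most $H$ that reaches a tangled index. Discard these starting points.

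A *route* is a sequence $(j_0,s_0,\dots,s_{a-1},j_a)$ with $a\le R$, in which consecutive indices differ, consecutive tasks differ, and $j_p,j_{p+1}$ are $w_0$-close in task $s_p$. We claim that an untangled index $i$ has at most one route to any given index.

A route from $i$ cannot repeat an index, since its first repetition would make $i$ tangled. Suppose $P\ne P'$ are routes from $i$ with a common endpoint and least total length. Both have positive length. Write their last steps as $(p,s,j)$ and $(p',s',j)$.

- If $s\ne s'$, list the indices of $P$ other than $j$, then the new indices of $P'$ other than $j$, and finally $j$. This shows that $i$ is tangled.
- If $s=s'$, minimality gives $p\ne p'$, and $p,p'$ are $2w_0$-close in task $s$. Suppose $p'$ is not on $P$. The same list without $j$ ends in $p'$, which is close to its predecessor in a task other than $s$. Again $i$ is tangled. The case where $p$ is not on $P'$ is symmetric.
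- In the remaining case, $p'$ precedes $p$ on $P$ and follows it on $P'$. The two initial segments ending at $p'$ are distinct, which contradicts minimality.

This proves the claim.

*Property 3.* By the claim, a walk in $\mathcal W$ is determined by its length, its last index, and its indices at positions divisible by $R$. Hence
$$|\mathcal W|\le M:=(H+1)(1+XH)^{H/R+2}=e^{O(\sqrt k\log k)}.\qquad∎$$

#### A.5.2 Constructing the reports

With high probability a positive fraction of the sample lies in $K$, so we can choose $i_0$ as in Lemma 4 with $b_{i_0}\in K$. Let $v^\circ$ be any nonzero $v_t$, and put
$$\tau=\frac{w_0}{2M},\qquad\psi_h(z)=\max(0,\,1-|z|/w_h).$$
For a walk $\gamma=(i_0,t_0,\dots,i_h,t_h)$, write $i(\gamma)=i_h$ and $t(\gamma)=t_h$. Define its weight and its correction by
$$a(\gamma)=\tau\,\ell_{t_0}(v^\circ)\prod_{l<h}\psi_l(z_{i_{l+1}t_l}-z_{i_lt_l})\,\ell_{t_{l+1}}(v_{t_l}),\qquad \phi_\gamma(z)=a(\gamma)\,\psi_h(z-z_{i_ht_h}).$$
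By (8), $|a(\gamma)|\le\alpha_{t_h}\tau\rho^{-h}$. Each $\phi_\gamma$ therefore has Lipschitz constant at most $\tau/w_0$. Summing over the finitely many walks from $i_0$, set
$$g_t=\sum_{t(\gamma)=t}\phi_\gamma,\qquad e_j=\tau v^\circ\mathbf 1\{j=i_0\}+\sum_{i(\gamma)\ne j}\phi_\gamma(z_{j,t(\gamma)})\,v_{t(\gamma)}.$$

We claim that
$$\ell_t(e_j)=g_t(z_{jt})\quad\text{for all }j,t.\tag{11}$$
Apply $\ell_t$ to the terms of $e_j$. The walks with $t(\gamma)=t$ contribute exactly the terms of $g_t(z_{jt})$ with $i(\gamma)\ne j$. A nonzero contribution from a walk with $t(\gamma)\ne t$ equals the weight of its extension by $(j,t)$. The initial term contributes the weight of the walk $(i_0,t)$ when $j=i_0$. These last two kinds of terms sum the weights of all walks $\gamma'$ ending in $(j,t)$. For those walks $a(\gamma')=\phi_{\gamma'}(z_{jt})$, which proves (11).

By property 3, each $g_t$ is $\frac12$-Lipschitz and $|g_t|\le w_0/2$. Thus $z\mapsto z+g_t(z)$ is strictly increasing. By (11), the points $b_j+e_j$ have the same rankings as the $b_j$ in every task, and $e_j=O(w_0)$. Apply a fixed invertible affine map taking a neighborhood of $\Delta$ into $\Delta$. By Proposition 1, the resulting reports pass.

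By property 2, $e_j=0$ for nearly all $j$. By property 1, no walk returns to $i_0$, so $e_{i_0}=\tau v^\circ$. Suppose an affine map $D$ satisfies $\|D(b_j+e_j)-b_j\|\le d$ for all $b_j\in K$. Applying (★) on $K$ to the unmoved points gives $D-\mathrm{id}=O(d)$ on bounded sets. Evaluating at $b_{i_0}+e_{i_0}$ gives $\tau=O(d)$. The distortion is therefore at least a constant multiple of
$$\tau=n^{-1}\rho^{k-o(k)}=n^{-1}\exp\Big((1+o(1))\sqrt{2(1-\eta)\log\rho\,\log n}\Big).$$
Since $\rho^{1-\eta}>\kappa$, the distortion exceeds $\varepsilon_n(\kappa)$ for large $n$. ∎

### A.6 Proof of Proposition 6

Passing reports satisfy (1) by Proposition 1. For any $1<\kappa<\rho<\bar\kappa$, Propositions 4 and 5 give $\varepsilon_n(\kappa)\le\Lambda_n\le\varepsilon_n(\bar\kappa)$ with high probability. Let $\kappa$ and $\bar\kappa$ tend to $\rho$. ∎

### A.7 Proof of Proposition 7

By Hoeffding's inequality, $|\hat q_{it}-q_{it}|\le1/n$ for all $i,t$ with probability at least $1-2T/n$. On this event, every constrained pair has $z_{jt}>z_{it}$. A large multiple of $\ell_t$ is then feasible for truthful reports.

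Let $c>0$ bound the slopes from below. If $z_{jt}>z_{it}+4/(cn)$, then $\hat q_{jt}>\hat q_{it}+2/n$. Accepted reports therefore satisfy (1) with $\sigma=4/c$, and Proposition 4 applies. ∎
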